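\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{quotedtheorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\EE}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\tp}{{\mathsf T}}
\newcommand{\Or}{\mathrm O}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Bet}{Beta}
\DeclareMathOperator{\re}{Re}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left|#1\right|}
\numberwithin{equation}{section}
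\title{A sharp threshold for independent Lyapunov increments\\
of truncated orthogonal matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Gaussian approximation for Lyapunov exponents of truncated Haar
products rests on the independence of the QR diagonal of each factor.
We ask how far this independence extends beyond Haar measure. Let $A$ be
the $n\times n$ corner of a random matrix in $\Or(n+l)$, $1\le l<n$, and
assume that $A$ is invertible and right orthogonally invariant. If the
first $l+1$ entries of its QR diagonal are independent, then all $n$ are,
and the singular values of $A$ are distributed as those of a product of at
most $l$ rank-one Beta contractions. Among densities bounded above and
below, this leaves only the Haar singular value law. The number $l+1$ is
sharp. We construct families of polynomial densities, of arbitrarily large
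dimension and arbitrarily close to $1$, for which the first $l$ entries are
independent and the first $l$ exponents obey the same Gaussian error bound
as in the Haar case.
\end{abstract}

\section{Introduction}
\subsection{Model and main results}
Let $A$ be a random real $n\times n$ matrix. We call $A$ \emph{right
invariant} if it is almost surely invertible and $AV$ has the law of $A$
for every $V\in\Or(n)$. For independent copies $A_i$ of $A$, put
\[
 X_{N,n}=A_N\cdots A_1,\qquad
 \lambda_j=\frac1N\log s_j(X_{N,n}),\qquad
 \Lambda_k=(\lambda_1,\ldots,\lambda_k)^\tp,
\]
where $s_1\ge\cdots\ge s_n$ are the singular values. The \emph{Lyapunov
increments} of $A$ are $T_j=\log\mathcal R_{jj}^2$, where $\mathcal R$ is
the triangular factor in the QR decomposition of $A$. For $1\le k\le n$, we
say that $A$ is \emph{$k$-decoupled} if $T_1,\ldots,T_k$ are independent.

Write $\Kcal_l$ for the set of upper-left $n\times n$ corners of matrices
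in $\Or(n+l)$. Thus $A\in\Kcal_l$ exactly when $I-A^\tp A$ is positive
semidefinite of rank at most $l$. The corner of a Haar matrix is
$n$-decoupled. From this fact Dong~\cite[Theorem~1.1]{Dong} derived a bound
which, for equal truncations $l\ge1$, can be written as
\begin{equation}\label{eq:dong}
 d\bigl(\Lambda_k,\mathcal N(\mu,\Sigma)\bigr)
 \le Ck^{7/4}\sqrt{\frac{n(n+l)}{Nl}}\,\log(eN).
\end{equation}
Here $\mu=\frac12(\EE T_j)_{j\le k}$,
$\Sigma=\frac1{4N}\diag(\Var T_j)_{j\le k}$, the constant $C$ is universal,
and $d$ is the largest difference of probabilities over convex Borel sets.

Decoupling can be read off from the exponents themselves. Suppose that
$\norm A$ has moments of all orders. By Proposition~\ref{prop:meaning},
a right invariant $A$ is $k$-decoupled if and only if
\begin{equation}\label{eq:L}
 L(z)=\lim_{N\to\infty}\frac1N\log\EE\,
       e^{2N(z_1\lambda_1+\cdots+z_k\lambda_k)},
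 \qquad z_1\ge\cdots\ge z_k\ge0,
\end{equation}
has the form $L_1(z_1)+\cdots+L_k(z_k)$. We ask which laws can replace Haar
measure without destroying this property.

The answer involves the following family. For $a>0$, the \emph{rank-one
Beta contraction} is
\[
 E_a=\diag(1,\ldots,1,\sqrt B\,)\,V,\qquad B\sim\Bet(a,n/2),
\]
where $V$ is Haar in $\Or(n)$ and independent of $B$. For
$a=(a_1,\ldots,a_r)\in(0,\infty)^r$, let $\Pcal_n(a)$ be the law of
$A^\tp A$ when $A=E_{a_r}\cdots E_{a_1}$ has independent factors. For $r=0$
it is the point mass at $I$. These products lie in $\Kcal_r$ and are
$n$-decoupled, and the Haar corner corresponds to
$a=(\frac12,\frac22,\ldots,\frac l2)$; see Lemma~\ref{lem:family}.

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $A$ be right invariant and let $l\ge0$. Assume one of the following.
\begin{enumerate}
\item[(i)] $n\ge l+1$, $A$ is $(l+1)$-decoupled, and $\Prob(A\in\Kcal_l)=1$.
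\item[(ii)] $n\ge l+2$, $A$ is $(l+2)$-decoupled, and $\Prob(A\in\Kcal_l)>0$.
\end{enumerate}
Then $A^\tp A\sim\Pcal_n(a_1,\ldots,a_r)$ for some $r\le l$ and some
$a_i>0$, which are unique up to order. In particular $A$ is $n$-decoupled.
\end{theorem}

No density or moment is assumed, and in (ii) the matrix is not assumed to
be bounded. Under a two-sided density bound, no free parameter remains.

\begin{corollary}\label{cor:haar}
Let $1\le l<n$, and let $R\in\Or(n+l)$ have a density with respect to Haar
measure that is bounded above and bounded away from zero. If the corner $A$
of $R$ is right invariant and $(l+1)$-decoupled, then $A^\tp A$ has the
same law as for a Haar matrix. So does $\Lambda_n$, for every $N$.
\end{corollary}

The next theorem shows that neither $l+1$ nor $l+2$ can be lowered.

\begin{theorem}[Examples]\label{thm:examples}
Let $0<\eta\le1/2$ and $l\ge1$.
\begin{enumerate}
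\item[(a)] Let $1\le k\le\min(l,n)$. Consider the polynomial probability
densities $\omega$ on $\Or(n+l)$ such that $\abs{\omega-1}\le\eta$ and the
corner $A$ is right invariant and $k$-decoupled. For every $s\ge1$ they
include an $s$-parameter family with pairwise distinct laws of $A^\tp A$.
They also include a density $\omega_*$ for which $A^\tp A$ has none of the
laws $\Pcal_n(a)$ and, if $k<n$,
\begin{equation}\label{eq:cov}
 \Cov(T_j,T_{k+1})\ne0,\qquad1\le j\le k.
\end{equation}
\item[(b)] Let $l<n$. Within total variation distance $\eta$ of the Haar
corner of $\Or(n+l)$, there is a right invariant $(l+1)$-decoupled matrix
$A$ for which $A^\tp A$ has none of the laws $\Pcal_n(a)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:gauss}
The bound \eqref{eq:dong} for $\Lambda_k$ holds for every density $\omega$
considered in Theorem~\ref{thm:examples}(a), with $\mu$ and $\Sigma$
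computed under $\omega$. For $\omega_*$ with $k<n$, the analogous
independence fails for $\Lambda_{k+1}$: as $N\to\infty$, its fluctuations
have a Gaussian limit in which the last coordinate is correlated with each
of the others.
\end{corollary}

Unitary and rectangular versions are given in Section~\ref{sec:ext}. We add
two remarks on the hypotheses.

\begin{remark}
Both density bounds in Corollary~\ref{cor:haar} are needed. For
$t>-1$, $t\ne0$, the density proportional to $\abs{\det A}^t$ changes the
law of $A^\tp A$, keeps all increments independent, and satisfies one of
the two bounds.
\end{remark}

\begin{remark}
Theorem~\ref{thm:rigid} concerns exact independence of the increments. A
diagonal covariance in the central limit theorem at fixed $n$ only requires
them to be uncorrelated, and we claim no rigidity under that weaker
condition. We also do not address the optimality of the rate in
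\eqref{eq:dong}.
\end{remark}

\subsection{Prior Work}
The study of Lyapunov exponents of random products goes back to Furstenberg
and Kesten~\cite{FK}. Newman~\cite{Newman} used rotational invariance to
compute them from a single factor. For truncated Haar matrices,
Forrester~\cite{Forrester} found the exponents and their variances, and
Reddy~\cite{Reddy} recorded the independent Beta laws of the QR diagonal.
Hanin and Paouris~\cite{HP} turned the corresponding independence for
Gaussian factors into a non-asymptotic normal approximation, and
Dong~\cite{Dong} carried this over to truncations. Theorem~\ref{thm:rigid}
is a converse to the independence lemma \cite[Lemma~2.4]{Dong}.

For complex matrices with a density, factorization of the spherical
transform is the basic property of the P\'olya ensembles of Kieburg and
K\"osters~\cite{KK}. F\"orster, Kieburg and
K\"osters~\cite[Theorem~2.9]{FKK} showed that a smooth weight gives such an
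ensemble exactly when it corresponds to a P\'olya frequency function of
order $n$. Kieburg, Forrester and Ipsen~\cite{KFI} introduced factorizing
ensembles of real matrices and studied their action on antisymmetric
matrices. These ensembles have densities, whereas a corner with $l<n$ has
$1$ as a singular value. Products of real truncations with varying
dimensions, which give the laws $\Pcal_n(a)$ with $2a_i$ integer, were
studied by Ahn~\cite{Ahn}. We claim no novelty for the family
$\Pcal_n(a)$ itself.

In statistics, the Gram matrix of a Haar corner is a matrix Beta variable.
The independence of its Cholesky diagonal goes back to
Kshirsagar~\cite{Ksh}, and the singular case was developed by
Uhlig~\cite{Uhlig}. Bobecka and Weso\l owski~\cite{BW} characterized a
family of $2\times2$ matrices, including Beta matrices, by a related
independence property. The closest result we know is due to Seshadri and
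Weso\l owski~\cite{SW}. For independent nondegenerate $U,W\in(0,1)$, they
showed that independence of $1-UW$ and $(1-W)/(1-UW)$ forces Beta laws.
This is essentially the case $n=2$, $l=1$ of Theorem~\ref{thm:rigid}(i).

Two ideas in our proofs are borrowed. The Beta array of
Lemma~\ref{lem:array} is a form of Hurwitz's parametrization of Haar
measure; see \cite{DF}. The removal of one pole at a time in
Section~\ref{subsec:poles} is modeled on the treatment of totally positive
sequences by Aissen, Schoenberg and Whitney~\cite{ASW}.

\subsection{Outline of the article}
Section~\ref{subsec:beta} computes the moments of $\Pcal_n(a)$.
Section~\ref{subsec:tilt} expresses independent increments through a single
function and reduces case (ii) to contractions. In
Section~\ref{subsec:diff}, a finite difference identity produces a
polynomial whose roots give the parameters $a_i$.
Section~\ref{subsec:poles} shows that these are real and positive, and
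Section~\ref{subsec:complete} passes from a leading block to the whole
matrix. Section~\ref{sec:examples} constructs the examples, and
Section~\ref{sec:ext} contains the extensions.

\medskip
\noindent\textbf{Notation.} Until Section~\ref{sec:ext} we write
$\theta=1/2$. The leading $j\times j$ block of $Y$ is $Y_{[j]}$. The
\emph{pivots} of a positive definite $Y$ are
$d_j=\det Y_{[j]}/\det Y_{[j-1]}$, so that $T_j=\log d_j$ for $Y=A^\tp A$.
We put
\[
 \Delta_z(Y)=\prod_jd_j^{z_j}=\prod_j(\det Y_{[j]})^{z_j-z_{j+1}},
\]
where $z$ is padded with zeros. For a partition $\kappa$ this is a
polynomial in $Y$, so it is also defined for singular $Y$. A random
symmetric matrix is \emph{invariant} if its law is preserved by orthogonal
conjugation. Finally, $(\alpha)_z=\Gamma(\alpha+z)/\Gamma(\alpha)$ and
$\mathbb N_0=\{0,1,2,\ldots\}$, and a scalar is added to a vector
coordinatewise.

\section{Proof of Theorem~\ref{thm:rigid}}\label{sec:rigid}
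We use three classical tools. Let
$\phi_\kappa(Y)=\int\Delta_\kappa(V^\tp YV)\,dV$, with $dV$ the Haar
probability measure. These are the normalized zonal polynomials.

\begin{proposition}[{\cite[Chapters~XI and~XIV]{FaKo}}]\label{prop:zonal}
\leavevmode
\begin{enumerate}
\item[(a)] The $\phi_\kappa$, over partitions with at most $n$ parts, form
a basis of the conjugation invariant polynomials on symmetric $n\times n$
matrices. Hence the law of an invariant $Y$ with $0\le Y\le I$ is determined
by the numbers $\EE\Delta_\kappa(Y)=\EE\phi_\kappa(Y)$.
\item[(b)] The law of any invariant positive definite matrix is determined
by the joint law of its pivots.
\end{enumerate}
\end{proposition}
Part (b) is the injectivity of the spherical transform
$z\mapsto\EE\Delta_z(Y)$, a consequence of its inversion formula.

\begin{quotedtheorem}[{Carlson; \cite[Section~5.8]{Titch}}]
A bounded holomorphic function on a half-plane $\re z>c$ that vanishes at
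all large integers is identically zero.
\end{quotedtheorem}

\begin{quotedtheorem}[{Landau; \cite[Chapter~II, Section~5]{Widder}}]
Let $D\in(0,1]$ be random and let
$\sigma=\inf\{t\in\mathbb R:\EE D^t<\infty\}$ be the abscissa of
convergence. Then $\EE D^z$ is holomorphic on $\re z>\sigma$. If $\sigma$
is finite, it has no holomorphic extension to a neighborhood of $\sigma$.
\end{quotedtheorem}

\subsection{Products and the Beta array}\label{subsec:beta}
We begin with the usual QR argument. Let $Y$ be an invariant positive
semidefinite $q\times q$ matrix, and let $H$ be an independent $q\times n$
matrix. Write $H=Q\mathcal R$, with $Q\in\Or(q)$ and $\mathcal R$ zero below
the diagonal. For $j\le\min(q,n)$ we have
$(H^\tp YH)_{[j]}=\mathcal R_{[j]}^\tp(Q^\tp YQ)_{[j]}\mathcal R_{[j]}$.
Given $H$, the matrix $Q^\tp YQ$ has the law of $Y$. Therefore, jointly in
$j\le\min(q,n)$,
\begin{equation}\label{eq:mult}
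 \det(H^\tp YH)_{[j]}\ \stackrel{\mathrm d}=\
 \det Y_{[j]}\cdot\det(H^\tp H)_{[j]}.
\end{equation}
In particular, the increments of a product of independent right invariant
matrices are distributed as the sums of the increments of the factors.

\begin{proposition}\label{prop:meaning}
Let $A$ be right invariant with $\EE\norm A^t<\infty$ for all $t>0$. The
limit \eqref{eq:L} equals $\log\EE\Delta_z(A^\tp A)$. It is a sum of
functions of the separate variables if and only if $A$ is $k$-decoupled.
\end{proposition}
\begin{proof}
The matrix $Z=X_{N,n}^\tp X_{N,n}$ is invariant, so we may write
$Z=V^\tp\diag(s_j^2)V$ with $V$ Haar and independent of the $s_j$. The
Cauchy--Binet formula gives
\begin{equation}\label{eq:CB}
 \abs{\det V_{[j]}}^2s_1^2\cdots s_j^2\le\det Z_{[j]}\le s_1^2\cdots s_j^2 .
\end{equation}
Raise this to the power $z_j-z_{j+1}\ge0$, multiply over $j$, and use
\eqref{eq:mult}. We obtain
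\[
 c(z)\,\EE\prod_js_j^{2z_j}\le\bigl(\EE\Delta_z(A^\tp A)\bigr)^N
 \le\EE\prod_js_j^{2z_j},
\]
where $c(z)>0$ does not depend on $N$. This identifies $L$, and
independence clearly makes it additive. Conversely,
$\log\EE\exp(\sum_{j\le k}z_jT_j)$ is real analytic on $(0,\infty)^k$. If
it is additive on the cone in \eqref{eq:L}, its mixed derivatives vanish on
an open set and hence everywhere. The Laplace transform of
$(T_1,\ldots,T_k)$ then factorizes.
\end{proof}

Let $R$ be Haar in $\Or(n+l)$, with corner $A$ and lower-left $l\times n$
block $G$. Let $G_{p,j}$ consist of the first $p$ rows and $j$ columns of
$G$, and define
\begin{equation}\label{eq:M}
 M_{p,j}=\det(I-G_{p,j}^\tp G_{p,j}),\qquad
 M_{0,j}=M_{p,0}=1,\qquad t_j=n+l+1-j.
\end{equation}

\begin{lemma}\label{lem:array}
There are independent variables $B_{pj}\sim\Bet(\theta(t_j-p),\theta)$,
$1\le p\le l$, $1\le j\le n$, such that
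$M_{p,j}=\prod_{h\le p}\prod_{i\le j}B_{hi}$. In particular, the pivots of
$A^\tp A$ are $d_j=\prod_{p\le l}B_{pj}$.
\end{lemma}
\begin{proof}
Let $u_j$ be the columns of $R$. Then $M_{p,j}$ is the Gram determinant of
$e_{n+1},\ldots,e_{n+p},u_1,\ldots,u_j$. Fix $j$ and assume inductively
that $M_{l,j-1}>0$. We have
\[
 \frac{M_{p,j}}{M_{p,j-1}}=\norm{P_{V_p}u_j}^2,\qquad
 V_p=\operatorname{span}(e_{n+1},\ldots,e_{n+p},u_1,\ldots,u_{j-1})^\perp,
\]
where $V_0\supset\cdots\supset V_l$ and $\dim V_p=t_j-p$. Given the earlier
columns, $u_j$ is a normalized standard Gaussian vector in $V_0$. By the
Beta--Gamma algebra, the ratios
$B_{pj}=\norm{P_{V_p}u_j}^2/\norm{P_{V_{p-1}}u_j}^2$ are conditionally
independent with the stated laws. They are positive, which continues the
induction. Their conditional law is deterministic, so the whole array is
independent. The last claim follows from $A^\tp A=I-G^\tp G$.
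\end{proof}

For $a=(a_1,\ldots,a_r)$, define
\begin{equation}\label{eq:m}
 m_n(a;z)=\prod_{i=1}^r\prod_{j=1}^n
 \frac{(a_i+\theta(n-j))_{z_j}}{(a_i+\theta(n-j+1))_{z_j}}.
\end{equation}
For a partition $\kappa$, the function $m_n(a;\kappa)$ is rational in $a$,
and
\begin{equation}\label{eq:shift}
 m_n(a;\kappa)=m_{n-1}(a+\theta;\kappa)\qquad\text{if }\kappa_n=0.
\end{equation}

\begin{lemma}\label{lem:family}
If $Y\sim\Pcal_n(a_1,\ldots,a_r)$, then $I-Y$ is positive semidefinite of
rank at most $r$, the pivots of $Y$ are independent, and
$\EE\Delta_z(Y)=m_n(a;z)$ for $z\in[0,\infty)^n$. The Gram matrix of the
Haar corner of $\Or(n+l)$ has law $\Pcal_n(\theta,2\theta,\ldots,l\theta)$.
\end{lemma}
\begin{proof}
The first claim follows by induction from
\[
 I-(A_2A_1)^\tp A_2A_1=(I-A_1^\tp A_1)+A_1^\tp(I-A_2^\tp A_2)A_1.
\]
Take $l=1$ in Lemma~\ref{lem:array}. Then $A^\tp A$ is invariant with
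eigenvalues $1,\ldots,1,D$, where
$D=\abs{R_{n+1,n+1}}^2\sim\Bet(\theta,n\theta)$. Weighting by
$D^{a_1-\theta}=\prod_jd_j^{a_1-\theta}$ turns its law into $\Pcal_n(a_1)$.
The pivots stay independent and become
$\Bet(a_1+\theta(n-j),\theta)$. This proves the case $r=1$, and
\eqref{eq:mult} gives general $r$. By Lemma~\ref{lem:array}, the Haar
corner has moments \eqref{eq:m} with $a_i=\theta i$, $i\le l$. Now apply
Proposition~\ref{prop:zonal}(a).
\end{proof}

\subsection{Neighboring increments}\label{subsec:tilt}
\begin{lemma}\label{lem:tilt}
Let $Y$ be invariant and positive definite. Suppose that $d_j$ and
$d_{j+1}$ are independent and that $d_{j+1}\le1$ almost surely. Then, for
measurable $h\ge0$,
\[
 \EE h(d_j)=\EE\bigl[d_{j+1}^\theta h(d_{j+1})\bigr]\big/\EE d_{j+1}^\theta .
\]
In particular $d_j\le1$ almost surely.
\end{lemma}
\begin{proof}
The Schur complement of $Y_{[j-1]}$ in $Y_{[j+1]}$ is an invariant
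$2\times2$ matrix with pivots $d_j,d_{j+1}$. Condition on its eigenvalues
$y_1\ge y_2$. Then $d_jd_{j+1}=y_1y_2$ and $d_j=y_2+(y_1-y_2)B$ with
$B\sim\Bet(\theta,\theta)$. If $y_1>y_2$, the conditional law of $d_j$ is
proportional to
\[
 \bigl((y_1-u)(u-y_2)\bigr)^{\theta-1}du
 =u^\theta\Bigl(y_1+y_2-u-\frac{y_1y_2}u\Bigr)^{\theta-1}\frac{du}u,
 \qquad y_2<u<y_1.
\]
Multiplying by $d_{j+1}^\theta=(y_1y_2/u)^\theta$ gives a measure that is
symmetric under $u\mapsto y_1y_2/u$. If $y_1=y_2$, then $d_j=d_{j+1}$. Thus
$\EE[d_{j+1}^\theta h(d_j)]=\EE[d_{j+1}^\theta h(d_{j+1})]$, and the left
side factorizes by independence.
\end{proof}

\begin{lemma}\label{lem:contraction}
Under hypothesis (ii) of Theorem~\ref{thm:rigid}, $\norm A\le1$ almost
surely.
\end{lemma}
\begin{proof}
Put $k=l+2$, $Y=A^\tp A$ and $\mathcal E=\{\norm{Y_{[k-1]}}=1\}$. If
$A\in\Kcal_l$, then $I-Y_{[k-1]}$ is positive semidefinite and singular.
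Hence $\Prob(\mathcal E)>0$.

We claim that $\norm{Y_{[k]}}\le1$ almost surely on $\mathcal E$. Condition
on the eigenvalues $y_1\ge\cdots\ge y_k$ of $Y_{[k]}$, and suppose $y_1>1$.
The spectrum of $Y_{[k-1]}$ is distributed as that of the compression of
$\diag(y)$ to $u^\perp$, where $u$ is a uniform unit vector. The
characteristic polynomial of this compression is
$\sum_i\abs{u_i}^2\prod_{h\ne i}(t-y_h)$. If no $y_h$ equals $1$, its value
at $t=1$ is a nonzero quadratic form in $u$, so $1$ is almost surely not an
eigenvalue. If $y_h=1$, then $u^\perp$ meets
$\operatorname{span}(e_1,e_h)$ almost surely in a line not containing
$e_h$, so the compression has norm greater than $1$. In both cases
$\mathcal E$ has conditional probability zero. This proves the claim, and
since $d_k\le Y_{kk}$ it gives $\Prob(\mathcal E,\ d_k>1)=0$.

Suppose that $\Prob(d_k>1)>0$. Conjugation by $\diag(V,I)$ with
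$V\in\Or(k-1)$ does not change $d_k$. Conditionally on $d_k>1$, the matrix
$Y_{[k-1]}$ is therefore still invariant, and by independence its pivots
keep their law. Proposition~\ref{prop:zonal}(b) gives
$\Prob(\mathcal E\mid d_k>1)=\Prob(\mathcal E)>0$, a contradiction.

So $d_k\le1$, and repeated use of Lemma~\ref{lem:tilt} gives
$\norm{Ae_1}^2=d_1\le1$ almost surely. By invariance, $\norm{Av}\le1$ almost
surely for all $v$ in a countable dense subset of the sphere.
\end{proof}

\subsection{A finite difference identity}\label{subsec:diff}
In this subsection $Y$ is invariant and positive definite, $Y\le I$, and
$d_1,\ldots,d_k$ are independent. Put $F(z)=\EE d_k^z$ for $z\ge0$. By
Lemma~\ref{lem:tilt},
\begin{equation}\label{eq:F}
 \EE d_j^z=\frac{F(z+\theta(k-j))}{F(\theta(k-j))},\qquad1\le j\le k.
\end{equation}
Since $1/\theta$ is an integer, we can define, for $m\in\mathbb N_0$,
\begin{equation}\label{eq:Psi}
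 \Psi(m)=\prod_{i=0}^{1/\theta-1}\frac{F(\theta i)}{F(\theta(m+i))},
 \qquad\text{so that}\qquad
 \frac{\Psi(m)}{\Psi(m+1)}=\frac{F(\theta m+1)}{F(\theta m)}.
\end{equation}
For the laws of Lemma~\ref{lem:family}, the second formula gives
\begin{equation}\label{eq:Psi-family}
 \Psi(m)=\prod_{i=1}^r\Bigl(1+\frac{\theta m}{a_i+\theta(n-k)}\Bigr)
 \qquad\text{if }Y\sim\Pcal_n(a).
\end{equation}
Write $\nabla\Psi(m)=\Psi(m+1)-\Psi(m)$.

\begin{lemma}\label{lem:diff}
For $1\le q\le k$, let $S_q$ be the Schur complement of $Y_{[k-q]}$ in
$Y_{[k]}$, with $S_k=Y_{[k]}$. For all $m\in\mathbb N_0$,
\begin{equation}\label{eq:diff}
 \frac{\nabla^q\Psi(m)}{\Psi(m+q)}
 =\frac{\EE\bigl[(\det S_q)^{\theta m}\det(I-S_q)\bigr]}
       {\EE\bigl[(\det S_q)^{\theta m}\bigr]}\ge0.
\end{equation}
\end{lemma}
\begin{proof}
The $q\times q$ matrix $S_q$ is invariant, satisfies $0<S_q\le I$, and has
pivots $d_{k-q+1},\ldots,d_k$. Weight its law by $(\det S_q)^{\theta m}$.
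It remains invariant and its pivots remain independent. By \eqref{eq:F} and
\eqref{eq:Psi}, its $h$th pivot now has mean $\Psi(m+q-h)/\Psi(m+q-h+1)$.
So its leading minor of order $i$ has mean $\Psi(m+q-i)/\Psi(m+q)$. By
invariance, all $\binom qi$ principal minors of order $i$ have this mean.
Expanding $\det(I-S_q)$ in principal minors, its mean is
$\sum_i(-1)^i\binom qi\Psi(m+q-i)/\Psi(m+q)$, as claimed.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $\pi=\Prob(\operatorname{rank}(I-Y)\le l)$. Suppose that $k=l+1$ and
$\pi=1$, or that $k=l+2$ and $\pi>0$. Then there are $r\le l$ and
$b_1,\ldots,b_r\in\mathbb C\setminus(-\theta\mathbb N_0)$ such that
$\EE\Delta_\kappa(Y_{[k]})=m_k(b;\kappa)$ for all partitions $\kappa$ with
at most $k$ parts.
\end{lemma}
\begin{proof}
We first show that $\nabla^{l+1}\Psi=0$. In the first case
$\det(I-Y_{[k]})=0$, so this is \eqref{eq:diff} with $q=k$.

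In the second case, condition on the eigenvalues of $Y$. When
$\operatorname{rank}(I-Y)\le l$, the variable $1-d_1$ is stochastically
dominated by $\abs{u_1}^2+\cdots+\abs{u_l}^2$ for a uniform unit vector
$u$. This sum is $\Bet(\theta l,\theta(n-l))$, or zero if $l=0$. Hence, for
$t\ge2$ and some $c>0$ independent of $t$,
\[
 \EE d_1^t\ge(1-1/t)^t\,\Prob(d_1\ge1-1/t)\ge ct^{-\theta l}.
\]
By \eqref{eq:F} and \eqref{eq:Psi}, it follows that $\Psi(m)=O(m^l)$. On
the other hand, all differences of $\Psi$ of order at most $l+2$ are
nonnegative. If $\nabla^{l+1}\Psi(m_0)=c'>0$, then
$\nabla^{l+1}\Psi(m)\ge c'$ for all $m\ge m_0$. Summing $l+1$ times gives
$\Psi(m_0+m)\ge c'\binom m{l+1}$, a contradiction.

Thus $\Psi$ is a polynomial of degree $r\le l$. Since $\Psi(0)=1$ and
$\Psi>0$ on $\mathbb N_0$, we can write $\Psi(m)=\prod_i(1+\theta m/b_i)$
with $b_i\notin-\theta\mathbb N_0$. Then \eqref{eq:Psi} reads
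\[
 \frac{F(z+1)}{F(z)}=\prod_{i=1}^r\frac{b_i+z}{b_i+\theta+z},
 \qquad z\in\theta\mathbb N_0.
\]
Multiply this over $z=\theta(k-j)+h$, for $0\le h<\kappa_j$ and $j\le k$,
and use \eqref{eq:F} and independence.
\end{proof}

\begin{remark}
The same argument shows that $\EE d_1^t\asymp t^{-\theta\gamma}$ as
$t\to\infty$ is possible here only if
$\gamma\in\{0,1,\ldots,k-2\}\cup[k-1,\infty)$. This is the set that appears
in Gindikin's theorem on Wishart laws; see \cite[Chapter~VII]{FaKo}.
\end{remark}

\subsection{Positivity of the parameters}\label{subsec:poles}
So far the $b_i$ are complex. To show that they are real, we weight the law
so that one eigenvalue tends to zero, and then discard that eigenvalue. Each
such step uses up one dimension and removes one parameter.

\begin{lemma}\label{lem:remove}
Let $Y$ be invariant of size $n$, with $0\le Y\le I$. Suppose that
$\EE\Delta_\kappa(Y)=m_n(a;\kappa)$ for all $\kappa$, where $r\ge1$ and
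$a_1,\ldots,a_r\in\mathbb C\setminus(-\theta\mathbb N_0)$. Put $D=\det Y$
and $\alpha=\min_i\re a_i$.
\begin{enumerate}
\item[(a)] We have $\alpha>0$ and, after reordering, $a_r=\alpha$. Also
$D>0$ almost surely, and the abscissa of convergence of $\EE D^z$ is
$-\alpha$.
\item[(b)] As $z\downarrow-\alpha$, the law of $Y$ weighted by
$D^z/\EE D^z$ converges weakly to the law of an invariant matrix $Y_0$.
\item[(c)] Let $n\ge2$, and let $Y'$ be the invariant matrix of size $n-1$
whose eigenvalues are the $n-1$ largest eigenvalues of $Y_0$. Then
$\EE\Delta_\kappa(Y')=m_{n-1}(a';\kappa)$ for all $\kappa$, where
$a'=(a_i-\alpha+\theta)_{i<r}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a positive integer $z$, we have $D^z\Delta_\kappa=\Delta_{\kappa+z}$.
The identity $(c)_{z+h}=(c)_z(c+z)_h$ and telescoping in $j$ give
\begin{equation}\label{eq:g}
 \EE\bigl[D^z\Delta_\kappa(Y);\,D>0\bigr]=g(z)\,m_n(a+z;\kappa),\qquad
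 g(z)=\prod_{i=1}^r\frac{(a_i)_z}{(a_i+\theta n)_z}.
\end{equation}
The left side is bounded and holomorphic on $\re z>0$. The right side is
meromorphic, and by Stirling's formula it is bounded on some right
half-plane. By Carlson's theorem, \eqref{eq:g} holds for $\re z>0$.

The function $g$ is a nonzero constant times
$\prod_i\Gamma(a_i+z)/\Gamma(a_i+\theta n+z)$. Its poles in
$\re z\ge-\alpha$ are exactly the points $-a_i$ with $\re a_i=\alpha$,
because the denominators have no poles there. Taking $\kappa=0$ in
\eqref{eq:g} shows that $\abs g\le1$ on $\re z>0$, so $\alpha>0$. Letting
$z\downarrow0$ gives $\Prob(D>0)=g(0)=1$. Let $\sigma$ be the abscissa of
convergence. Since $g(z)=\EE D^z$ is holomorphic on $\re z>\sigma$, we have
$\sigma\ge-\alpha$. By Landau's theorem, the real number $\sigma$ is a pole
of $g$. Therefore $\sigma=-\alpha=-a_i$ for some $i$. This proves (a).

By analytic continuation, \eqref{eq:g} holds for $z>-\alpha$, so the
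weighted law has moments $m_n(a+z;\kappa)$. These converge to
$m_n(a-\alpha;\kappa)$, since every linear factor of the denominator has
real part at least $\theta$. The set $\{0\le Y\le I\}$ is compact, so
Proposition~\ref{prop:zonal}(a) proves (b).

Since $a_r-\alpha=0$, the choice $\kappa=(1,\ldots,1)$ gives
$\EE\det Y_0=0$. Hence $Y_0$ is singular almost surely. It therefore has
the law of $H^\tp Y'H$, where $H$ consists of the first $n-1$ rows of an
independent Haar matrix in $\Or(n)$. For $\kappa_n=0$,
Lemma~\ref{lem:family} gives
$\EE\Delta_\kappa(H^\tp H)=m_{n-1}(\theta;\kappa)>0$. By \eqref{eq:mult}
and \eqref{eq:shift},
\[
 \EE\Delta_\kappa(Y')\,m_{n-1}(\theta;\kappa)
 =m_n(a-\alpha;\kappa)
 =m_{n-1}(a';\kappa)\,m_{n-1}(\theta;\kappa).
\]
This proves (c).
\end{proof}

\begin{proposition}\label{prop:real}
Let $Y$ be invariant of size $n$, with $0\le Y\le I$. Suppose that
$\EE\Delta_\kappa(Y)=m_n(a;\kappa)$ for all $\kappa$, where $0\le r\le n$
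and $a_1,\ldots,a_r\in\mathbb C\setminus(-\theta\mathbb N_0)$. Then all
$a_i$ are real and positive, and $Y\sim\Pcal_n(a)$.
\end{proposition}
\begin{proof}
We prove positivity by induction on $r$. For $r=0$ there is nothing to
prove, and the case $r=1$ is Lemma~\ref{lem:remove}(a). If $r\ge2$, then
$n\ge2$, and $Y'$ satisfies the hypothesis with $r-1\le n-1$ parameters of
real part at least $\theta$. So the numbers $a_i-\alpha+\theta$ are real,
and $a_i\ge\alpha>0$. Lemma~\ref{lem:family} and
Proposition~\ref{prop:zonal}(a) then identify the law.
\end{proof}

\subsection{Completion of proof of Theorem~\ref{thm:rigid}}
\label{subsec:complete}
It remains to recover the whole matrix from a leading block.

\begin{lemma}\label{lem:extend}
Let $Y$ be invariant and positive definite of size $q$, with $Y\le I$. If
$Y_{[q-1]}\sim\Pcal_{q-1}(b_1,\ldots,b_r)$ with $r<q-1$, then all
$b_i>\theta$ and $Y\sim\Pcal_q(b-\theta)$.
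\end{lemma}
\begin{proof}
Consider first any invariant $Z$ of size $q$ with $0\le Z\le I$ and
$\det(I-Z)=0$ almost surely. By Proposition~\ref{prop:zonal}(a),
$\phi_\kappa(Z)$ is a fixed finite linear combination of the polynomials
$\phi_\nu(I-Z)$. Those with $\nu_q>0$ contain the factor $\det(I-Z)$ and
vanish. For the others, $\EE\phi_\nu(I-Z)=\EE\Delta_\nu(I-Z_{[q-1]})$.
Expanding once more, now in dimension $q-1$, we obtain a finite sum
\begin{equation}\label{eq:linear}
 \EE\Delta_\kappa(Z)=\sum_\nu c_{\kappa\nu}\,\EE\Delta_\nu(Z_{[q-1]})
\end{equation}
whose coefficients do not depend on the law of $Z$. Taking
$Z\sim\Pcal_q(a)$ with $a\in(0,\infty)^r$ gives
\[
 m_q(a;\kappa)=\sum_\nu c_{\kappa\nu}\,m_{q-1}(a+\theta;\nu).
\]
This is an identity of rational functions whose denominators do not vanish
on $(-\theta,\infty)^r$. It therefore holds at $a=b-\theta$.

The positive semidefinite matrix $I-Y$ has a singular leading block, because
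$r<q-1$. So $\det(I-Y)=0$, and \eqref{eq:linear} applies to $Y$. We conclude
that $\EE\Delta_\kappa(Y)=m_q(a;\kappa)$ with $a=b-\theta$. In particular
$0<\EE\det Y=\prod_ia_i/(a_i+\theta q)$, so no $a_i$ is zero. As
$a_i>-\theta$, no $a_i$ lies in $-\theta\mathbb N_0$, and
Proposition~\ref{prop:real} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Put $Y=A^\tp A$, and let $k=l+1$ in case (i) and $k=l+2$ in case (ii). We
have $Y\le I$, by assumption or by Lemma~\ref{lem:contraction}.
Lemma~\ref{lem:poly} and Proposition~\ref{prop:real} give
$Y_{[k]}\sim\Pcal_k(b)$ with $r\le l<k$ positive parameters. Apply
Lemma~\ref{lem:extend} to $Y_{[k+1]},\ldots,Y_{[n]}$ in turn. This shows
that $a=b-\theta(n-k)$ has positive entries and that $Y\sim\Pcal_n(a)$. The
parameters are determined by the roots of \eqref{eq:Psi-family}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:haar}]
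Call two laws comparable if each is at most a constant multiple of the
other. By Theorem~\ref{thm:rigid}(i) and Lemma~\ref{lem:family}, it suffices
to prove the following: if $\Pcal_n(a)$ and $\Pcal_n(b)$ are comparable and
each has fewer than $n$ parameters, then $a=b$ up to order.

We use induction on $n$. Comparable laws give $\EE(\det Y)^z$ the same
abscissa of convergence. This abscissa is $-\min_ia_i$, or $-\infty$ for an
empty list. So either both lists are empty, or $n\ge2$ and they have the same
minimum $\alpha$. In the latter case apply Lemma~\ref{lem:remove} to both
laws. If the comparison constant is $K$, the weighted laws are comparable
with constant $K^2$, uniformly in $z$. This inequality passes to the weak
limits and then to the laws of $Y'$. These are $\Pcal_{n-1}(a')$ and
$\Pcal_{n-1}(b')$. Hence $a'=b'$ up to order, and the claim follows.

By \eqref{eq:mult} and Proposition~\ref{prop:zonal}(a), the law of
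$A^\tp A$ determines that of $X_{N,n}^\tp X_{N,n}$, and so that of
$\Lambda_n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:examples}}\label{sec:examples}
In this section $\EE$ denotes Haar expectation on $\Or(n+l)$, and
$Y=A^\tp A$. We keep the notation \eqref{eq:M} and write
$w_j=t_j+z_j/\theta$, where $z_j>-\theta$. The densities will be signed
combinations of products of the minors $M_{p,n}$.

\subsection{Polynomial densities}
Fix $k\le\min(l,n)$ and $s\ge1$. For integers
$k\ge p_1\ge\cdots\ge p_s\ge0$, define
\[
 M_{\boldsymbol p}=\prod_{i=1}^sM_{p_i,n},\qquad
 Q_{\boldsymbol p}(w)=\prod_{i=1}^s\Bigl(w+\frac{i-1}\theta-p_i\Bigr).
\]
Each $M_{\boldsymbol p}$ is a polynomial in $R$ with values in $[0,1]$. It
depends only on $GG^\tp$, so it is unchanged by $R\mapsto R\diag(V,I_l)$.
Note that $Q_{\boldsymbol p}(t_j)>0$, since $t_j>l$.

\begin{lemma}\label{lem:basis}
We have
\begin{equation}\label{eq:weighted}
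 \EE\bigl[\Delta_z(Y)M_{\boldsymbol p}\bigr]
 =\EE\Delta_z(Y)\prod_{j=1}^n
   \frac{Q_{\boldsymbol p}(w_j)}{Q_{\boldsymbol0}(w_j)}.
\end{equation}
The polynomials $\prod_{j\le k}Q_{\boldsymbol p}(w_j)$ form a basis of the
symmetric polynomials in $w_1,\ldots,w_k$ of degree at most $s$ in each
variable.
\end{lemma}
\begin{proof}
After weighting by $\Delta_z(Y)$, the variables $B_{hj}$ of
Lemma~\ref{lem:array} are independent $\Bet(\theta(w_j-h),\theta)$
variables. The power of $B_{hj}$ in $M_{\boldsymbol p}$ is
$\nu_h=\#\{i:p_i\ge h\}$. The weighted mean of $M_{\boldsymbol p}$ is
therefore
\[
 \prod_{j=1}^n\prod_{i=1}^s\prod_{h=1}^{p_i}
 \frac{\theta(w_j-h)+i-1}{\theta(w_j-h+1)+i-1}.
\]
Telescoping in $h$ gives \eqref{eq:weighted}.

The number of indices $\boldsymbol p$ and the dimension of the space are
both $\binom{k+s}s$, so it suffices to prove linear independence. The
polynomials do not depend on $n$ or $l$, and we may take $n=l=k$. Then
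$M_{\boldsymbol p}=\Delta_\nu(I-GG^\tp)$ with $\nu=\nu(\boldsymbol p)$ as
above, and $I-GG^\tp$ has the same eigenvalues as $Y=I-G^\tp G$. The law of
$G$ is invariant under rotations on both sides, so
\[
 \EE\bigl[\Delta_\kappa(Y)M_{\boldsymbol p}\bigr]
 =\EE\bigl[\phi_\kappa(Y)\phi_{\nu(\boldsymbol p)}(Y)\bigr].
\]
Suppose that $\sum c_{\boldsymbol p}\prod_jQ_{\boldsymbol p}(w_j)=0$ with
real coefficients. By \eqref{eq:weighted}, the polynomial
$\sum c_{\boldsymbol p}\phi_{\nu(\boldsymbol p)}$ is orthogonal to every
$\phi_\kappa$, and hence to itself. It thus vanishes on the support of $Y$,
which for $l=n$ is all of $\{0\le Y\le I\}$. By
Proposition~\ref{prop:zonal}(a), all $c_{\boldsymbol p}$ are zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}(a)]
Let $Q$ be a real monic polynomial of degree $s$ close to
$Q_{\boldsymbol0}$. By Lemma~\ref{lem:basis},
\[
 \prod_{j\le k}Q(w_j)
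 =\sum_{\boldsymbol p}c_{\boldsymbol p}(Q)\prod_{j\le k}Q_{\boldsymbol p}(w_j),
\]
with coefficients continuous in $Q$. Define
\[
 \omega_Q=\prod_{j\le k}\frac{Q_{\boldsymbol0}(t_j)}{Q(t_j)}\,
 \sum_{\boldsymbol p}c_{\boldsymbol p}(Q)\,M_{\boldsymbol p}
 \prod_{j>k}\frac{Q_{\boldsymbol0}(t_j)}{Q_{\boldsymbol p}(t_j)}.
\]
If $z_j=0$ for $j>k$, then \eqref{eq:weighted} gives
\begin{equation}\label{eq:factor}
 \EE\bigl[\Delta_z(Y)\omega_Q\bigr]
 =\prod_{j\le k}\EE\bigl[d_j^{z_j}\bigr]\,
  \frac{Q(w_j)\,Q_{\boldsymbol0}(t_j)}{Q_{\boldsymbol0}(w_j)\,Q(t_j)}.
\end{equation}
In particular $\EE\omega_Q=1$. Since $\omega_{Q_{\boldsymbol0}}=1$, we have
$\abs{\omega_Q-1}\le\eta$ for all $Q$ in a neighborhood of
$Q_{\boldsymbol0}$. Under these densities the corner is right invariant,
and it is $k$-decoupled because \eqref{eq:factor} factorizes. The right side
of \eqref{eq:factor} determines the monic polynomial $Q$. This gives the
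$s$-parameter family.

For $\omega_*$ we take $s=1$ and $Q(w)=w-x$, where $x\ne0$ is small. The
coefficients $c_p(x)$ are now the Lagrange basis polynomials for the nodes
$0,1,\ldots,k$, and
\begin{equation}\label{eq:omega}
 \omega_*=\frac1{Z_x}\sum_pc_p(x)\,M_{p,n}\prod_{j>k}(1-p/t_j)^{-1},
 \qquad Z_x=\prod_{j\le k}(1-x/t_j).
\end{equation}
By \eqref{eq:factor}, the function \eqref{eq:Psi} of the new law is a
constant multiple of
\begin{equation}\label{eq:pole}
 \Psi_{\mathrm{Haar}}(m)\prod_{i=0}^{1/\theta-1}\frac{m+t_k+i}{m+t_k+i-x}.
\end{equation}
The roots of $\Psi_{\mathrm{Haar}}$ are integers, so \eqref{eq:pole} has a
pole at the non-integer point $x-t_k$. It is not a polynomial, and by
\eqref{eq:Psi-family} the law is not of the form $\Pcal_n(a)$.

Finally, let $k<n$ and allow $z_{k+1}\ne0$. Put
\[
 t=t_{k+1}>k,\qquad f(y)=\prod_{j\le k}(1-y/w_j),\qquad
 W(y)=\prod_{p=0}^k(y-p).
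\]
By \eqref{eq:weighted},
$\EE[\Delta_z(Y)\omega_*]=\EE\Delta_z(Y)\cdot J/Z_x$, where
\[
 J=\sum_{p=0}^kc_p(x)f(p)\,\frac{1-p/w_{k+1}}{1-p/t}.
\]
At $w_{k+1}=t$ we have $J=f(x)$, and $\partial J/\partial w_{k+1}$ is the
value at $x$ of the Lagrange interpolant of $yf(y)/(t(t-y))$. This function
is $f(t)/(t-y)$ plus a polynomial of degree at most $k$. The interpolant of
$1/(t-y)$ is $(1-W(y)/W(t))/(t-y)$. Consequently,
\[
 \frac{\partial\log J}{\partial w_{k+1}}\bigg|_{w_{k+1}=t}
 =\frac x{t(t-x)}-\frac{W(x)}{W(t)(t-x)}\prod_{j\le k}\frac{w_j-t}{w_j-x}.
\]
At $w_j=t_j$, each factor of the last product is positive and has a
positive derivative. Also $W(x)\ne0$. Since $\log\EE\Delta_z(Y)$ is
additive, the mixed derivative of $\log\EE[\Delta_z(Y)\omega_*]$ in $z_j$
and $z_{k+1}$ is nonzero at $z=0$ for each $j\le k$. This derivative is the
covariance in \eqref{eq:cov}.
\end{proof}

\subsection{The borderline case}
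For $k=l+1$, the interpolation in \eqref{eq:omega} lacks one node. The
resulting error term turns out to be a multiple of a deeper Haar
truncation.

\begin{proof}[Proof of Theorem~\ref{thm:examples}(b)]
Let $k=l+1$, and let $c_p(x)$ be the Lagrange basis polynomials for the
nodes $0,\ldots,l$. The polynomial $f(y)=\prod_{j\le k}(1-y/w_j)$ has degree
$l+1$, so
\begin{equation}\label{eq:remainder}
 f(x)=\sum_{p=0}^lc_p(x)f(p)+\prod_{p=0}^l(p-x)\prod_{j\le k}\frac1{w_j}.
\end{equation}
Let $\omega_x$ be given by \eqref{eq:omega} with these nodes, and put
\[
 \pi_x=\frac1{Z_x}\prod_{p=0}^l(p-x)\prod_{j\le k}\frac1{t_j}.
\]
As $x\uparrow0$, we have $\omega_x\to1$ uniformly and $\pi_x\to0$ through
positive values. For small $x<0$, define a positive measure on $n\times n$
matrices as the sum of two parts. The first is the law of the Haar corner
of $\Or(n+l)$ weighted by $\omega_x$. The second is $\pi_x$ times the law of
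the Haar corner of $\Or(n+l+1/\theta)$.

By Lemma~\ref{lem:family}, increasing $l$ by $1/\theta$ multiplies
$\EE\Delta_z(Y)$ by
$\prod_j(\theta t_j)_{z_j}/(\theta t_j+1)_{z_j}=\prod_jt_j/w_j$. Suppose
that $z_j=0$ for $j>k$. Then \eqref{eq:weighted} and \eqref{eq:remainder}
show that the integral of $\Delta_z(A^\tp A)$ against our measure is
\[
 \EE\Delta_z(Y)\,\frac{f(x)}{Z_x}
 =\prod_{j\le k}\EE\bigl[d_j^{z_j}\bigr]\,\frac{1-x/w_j}{1-x/t_j}.
\]
So the measure has mass one and is $k$-decoupled. It is right invariant, and
it converges to the Haar corner in total variation as $x\uparrow0$. Its
function $\Psi$ is again a multiple of \eqref{eq:pole}, which excludes the
laws $\Pcal_n(a)$.
\end{proof}

\subsection{Gaussian approximation for the examples}
\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Let $\sigma_j$ be the variance of $T_j$ under Haar measure. By
\cite[Lemma~2.6]{Dong}, we have $\sigma_j\ge2l/(n(n+l))$ and
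$\EE\abs{T_j-\EE T_j}^3\le C\sigma_j^{3/2}$. Since $1/2\le\omega\le3/2$, the
variance $v_j$ of $T_j$ under $\omega$ satisfies
\[
 v_j\ge\frac{\sigma_j}2\ge\frac l{n(n+l)},\qquad
 \EE_\omega\abs{T_j-\EE_\omega T_j}^3
 \le12\,\EE\abs{T_j-\EE T_j}^3\le C'v_j^{3/2}.
\]
The three-term comparison of \cite[Section~2.4]{Dong} uses only right
invariance, independence of $T_1,\ldots,T_k$, and moment bounds of this
form. For identically distributed factors and $N>n$, it gives
\[
 d\bigl(\Lambda_k,\mathcal N(\mu,\Sigma)\bigr)
 \le\frac{Ck^{7/4}}{\sqrt N}
 +\frac{Ck^{7/4}\log(eN)}{\sqrt{N\min_{j\le k}v_j}}+C\sqrt{\frac nN}.
\]
Each term is bounded by the right side of \eqref{eq:dong}. For $N\le n$,
\eqref{eq:dong} is trivial.

By \eqref{eq:CB}, the difference between $2N\lambda_j$ and the $j$th
increment of $X_{N,n}$ is tight in $N$. By \eqref{eq:mult} and the
classical central limit theorem,
$\sqrt N(\lambda_j-\frac12\EE_\omega T_j)_{j\le k+1}$ converges to a
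Gaussian vector with covariance $\frac14\Cov_\omega(T_i,T_j)$. For
$\omega=\omega_*$, apply \eqref{eq:cov}.
\end{proof}

\section{Extensions of the main theorems}\label{sec:ext}
\subsection{Truncated unitary matrices}
Over $\mathbb C$, replace orthogonal groups by unitary groups and
transposes by adjoints, and take $B\sim\Bet(a,n)$ in the definition of
$E_a$. Polynomials are understood in the real and imaginary parts of the
entries.

\begin{theorem}
Theorem~\ref{thm:rigid}, Corollary~\ref{cor:haar} and
Theorem~\ref{thm:examples} hold over $\mathbb C$. The Haar corner
corresponds to $a=(1,2,\ldots,l)$.
\end{theorem}
\begin{proof}
Put $\theta=1$. The proofs depend on the field through three facts. The
first is Proposition~\ref{prop:zonal}, which \cite{FaKo} also covers for
Hermitian matrices. The second is that the squared moduli of the
coordinates of a uniform unit vector are Dirichlet with all parameters
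$\theta$. The third is that $1/\theta$ is an integer. All three hold in the
complex case.
\end{proof}

\subsection{Rectangular factors}
Let $n'\ge n$, and let $A$ be an $n'\times n$ matrix over either field.
Replace invertibility by full column rank, and take corners of orthogonal
or unitary matrices of size $n'+l$.

\begin{theorem}
With these changes, Theorems~\ref{thm:rigid} and~\ref{thm:examples} remain
true, as does the assertion of Corollary~\ref{cor:haar} about the Gram
matrix. The Haar corner corresponds to $a_i=\theta(n'-n+i)$, $1\le i\le l$.
\end{theorem}
\begin{proof}
The increments and the condition of being a corner depend on the Gram
matrix exactly as before. So Theorem~\ref{thm:rigid} applies to the square
matrix $(A^*A)^{1/2}V$, where $V$ is an independent Haar matrix. The proof
of Lemma~\ref{lem:array} is unchanged with $t_j=n'+l+1-j$ and with
$e_{n'+p}$ in place of $e_{n+p}$. This gives the stated parameters, and the
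proof of Corollary~\ref{cor:haar} applies to them. The proof of
Theorem~\ref{thm:examples} uses only that array and the fact that the $t_j$
are decreasing integers greater than $l$.
\end{proof}

\end{document}
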